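# Flattening Beyond Root Interventions: Exactly Which Causal Edges Paired Data Can Hide

Claude

*Autonomous unpublished manuscript*

## Abstract

A latent causal model is *flattenable* if an edgeless model produces the same law of pre/post-intervention pairs. Kishan proved that interventions confined to roots permit flattening, and thereby refuted the quotient-graph theorem of Li, Kaba, and Ravanbakhsh. We replace this sufficient condition by an exact criterion. For every family of perfect interventions, we determine which edges can occur in a faithful flattenable model with scalar variables, smooth invertible mechanisms, and full support.

Say that $k$ *dominates* $i$ if every target containing $i$ contains $k$. Call two distinct vertices *twins* if they belong to the same targets. An edge $k\to i$ can be hidden if and only if $k$ dominates $i$, or some twin dominates both endpoints. If simultaneous replacement values must be independent, the first alternative becomes "$i$ is never targeted" and the second is unchanged.

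The second alternative comes from a nonlinear mechanism that hides edges even when interventions cut them. If two variables belong to every target, a single paired law is generated by the edgeless graph and by faithful complete DAGs realizing all $(n-2)!$ orders of the other variables. This holds with independent replacement values and with all $2^{n-2}$ such targets available. Without twins, the largest number of edges that $\lceil\log_2 n\rceil$ regimes can hide is $\Theta(n^{\log_2 3})$, compared with $n-1$ in the earlier construction.

## 1 Introduction

Causal representation learning seeks to recover latent variables, and the graph connecting them, from nonlinear observations [10]. An especially informative kind of data is a pair $(X,\widetilde X)$ recording one unit before and after a perfect intervention, with all untargeted noises held fixed. Such pairs identify a scalar latent model when each variable is targeted on its own [2]. With labelled regimes and independent replacement values, $\lceil\log_2(n+1)\rceil$ well-chosen grouped targets suffice [4].

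For arbitrary target families, Li et al. [7] claimed that a certain quotient of the causal graph remains identifiable. Kishan [6] disproved this with a flattening theorem: a model in which only roots are targeted has the same paired law as a model with no edges. That theorem is one-sided. It does not say whether an edge that is actually cut by an intervention can also disappear, or how much of a graph can disappear at once.

We show that cut edges can disappear, determine exactly which ones, and show that a complete graph can be lost. There are four contributions.

- We extend flattening from root targets to ancestral targets, and prove that no weaker condition on the graph and targets guarantees it (Theorem 6.2).
- We construct a second flattening mechanism, in which two jointly targeted variables absorb edges between *other* variables (Proposition 4.2).
- We prove that these two mechanisms account for every hideable edge, for every target family, with dependent or independent replacement values (Theorem 6.1). This is the main result.
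- We raise the $n-1$ hidden edges of [6] to all $\binom n2$ using one pair of twins. Without twins, we find the optimal order of growth for the minimal number of regimes (Section 7).

Our constructions are $C^\infty$ and match the observed pairs pathwise for each target. Our impossibility results hold even when the target is hidden, but concern the regular class defined next. The main criterion is about individual edges and ancestral relations. We do not classify all graphs that can be hidden when twins are present.

## 2 Setup and the flattening question

### 2.1 Regular paired models

Let $G$ be a DAG on $V=\{1,\dots,n\}$. Write $\mathrm{an}(i)$ for the strict ancestors of $i$, and $\mathrm{An}(i)=\mathrm{an}(i)\cup\{i\}$. A *regular model* has noise $U$ uniform on $Q=(0,1)^n$ and equations

$$Z_i=f_i(Z_{\mathrm{pa}(i)},U_i).$$

Each $f_i$ is $C^1$, has positive derivative in $u_i$, and maps $(0,1)$ onto a fixed open interval $\mathcal Z_i$ for every parent value. The solution map $s:Q\to\mathcal Z=\prod_i\mathcal Z_i$ is then a diffeomorphism, and $s_i$ depends only on $u_{\mathrm{An}(i)}$.

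A target $S$ is drawn independently of $U$ from a family $\mathcal I\subseteq 2^V$, each member having positive probability. The vector $\widetilde Z_S$ is drawn independently of $U$ from a *reset law* $\nu_S$ with positive continuous density on $\mathcal Z_S$. For $j\notin S$ we put $\widetilde Z_j=f_j(\widetilde Z_{\mathrm{pa}(j)},U_j)$. One observes

$$(X,\widetilde X)=(g(Z),g(\widetilde Z)),$$

where $g$ is a $C^1$ diffeomorphism onto the observation space.

The model has *product resets* if every $\nu_S$ is a product measure. Cao et al. [4] assume product resets, whereas the hypotheses stated in [6, 7] do not require them. We treat both cases. After identifying intervals with $\mathbb R$, our faithful examples satisfy the assumptions of [7].

Put $\widetilde U=s^{-1}(\widetilde Z)$. Under target $S$ we have $\widetilde U_{S^c}=U_{S^c}$. The map $u_S\mapsto s_S(u_S,u_{S^c})$ is a triangular diffeomorphism onto $\mathcal Z_S$. Hence, given $U$, the vector $\widetilde U_S$ has density $\kappa_S(\,\cdot\,,U_{S^c})$, where

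$$\kappa_S(u)=\nu_S(s_S(u))\prod_{i\in S}\partial_i s_i(u).\tag{1}$$

In an edgeless model we absorb the mechanisms into the mixing map. Its latent vector $W$ is then uniform on $Q$, and an intervention replaces $W_S$ by an independent draw from a law $\rho_S$.

Faithfulness always refers to the observational law of $Z$. We use the standard fact that every DAG carries a faithful linear-Gaussian model [11, Theorem 3.2].

### 2.2 Domination and twins

The *signature* of a vertex is $\mathrm{sig}(i)=\{S\in\mathcal I:i\in S\}$. We write

$$i\preceq k\iff \mathrm{sig}(i)\subseteq\mathrm{sig}(k),$$

and then say that $k$ *dominates* $i$. Every vertex dominates itself. Let ${\downarrow}k=\{j:j\preceq k\}$. A set is a *down-set* if it contains ${\downarrow}k$ whenever it contains $k$. The complement of every target is a down-set.

Two distinct vertices with equal signatures are *twins*, and each is called a twin.

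A target is *ancestral* if it contains all parents of its members. Thus all targets are ancestral exactly when $i\preceq k$ for every edge $k\to i$.

### 2.3 Flattenability

A regular model is *flattenable* if some edgeless regular model on the same observation space has the same law of $(X,\widetilde X)$. The target is not observed, and the two target families are not assumed to agree. The model is *product-flattenable* if, in addition, both models have product resets.

For an edgeless ground truth, the quotient prescribed in [7] is the edgeless graph on the classes of equal signature. It has $n$ vertices exactly when there are no twins.

## 3 First mechanism: ancestral targets

The argument of [6, Theorem 6.1] needs only that no edge enters a target from outside.

**Proposition 3.1 (Ancestral flattening).** *If all targets are ancestral, every regular model is flattenable. If all targets consist of roots, every regular model with product resets is product-flattenable.*

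*Proof.* For ancestral $S$, the map $s_S$ depends only on $u_S$. So $\widetilde U_S=s_S^{-1}(\widetilde Z_S)$ is independent of $U$, and it has the positive continuous density (1). Take $W=U$, $\widetilde W=\widetilde U$, and mixing map $g\circ s$. This edgeless model reproduces the observed pair pathwise. If $S$ consists of roots, then $s_S$ acts coordinatewise and preserves independence. □

The second assertion is the case treated in [6]. The next construction is different because it also changes the noise coordinates.

## 4 Second mechanism: a pair of twins

Fix twins $c\ne d$, and write $x=u_c$ and $y=u_d$.

**Definition 4.1.** A DAG is *anchored at $(c,d)$* if:

1. $c$ dominates both endpoints of every edge;
2. $c$ is a parent of every non-root;
3. $d$ is a parent of every non-root other than $d$.

In particular, $c$ is a root.

**Proposition 4.2 (Twin flattening).** *Every DAG anchored at $(c,d)$ carries a product-flattenable $C^\infty$ regular model in which adjacent variables are dependent given every set of other variables. The latent edgeless model can be chosen to be the same for all such DAGs with a given set $N$ of non-roots.*

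Cutting an edge normally leaves a trace in the density $\kappa_S$. We arrange for each $\kappa_S$ to be a function of a single quantity $\xi$. Although $\xi$ is computed from many noises, it will be statistically independent of all noises outside $\{c,d\}$. It can therefore serve as a coordinate of an edgeless model.

### 4.1 Strips and closed curves

Let $G$ be anchored with non-root set $N$, and put

$$\Gamma=\{(k,i):i\in N,\ k\in V\setminus\{i\}\}.$$

Choose $\ell>0$ and pairwise disjoint intervals $J_\gamma=[x_\gamma-2\ell,x_\gamma+2\ell]\subset(0,1)$ for $\gamma\in\Gamma$. Let $J'_\gamma=[x_\gamma-\ell,x_\gamma+\ell]$. Choose smooth functions $b_\gamma$ supported in $J_\gamma$, odd about $x_\gamma$, with $|b_\gamma|\le 1/2$ and

$$b_\gamma(x)=x-x_\gamma\qquad(x\in J'_\gamma).$$

Fix a nonzero smooth $\chi:\mathbb R\to[0,1]$ with compact support in $(-1,1)$. For widths $\lambda_\gamma\in(\ell/2,\ell)$, set

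$$a_\gamma(x)=\varepsilon\,\chi\big((x-x_\gamma)/\lambda_\gamma\big).$$

Take $\varepsilon\in(0,1/2]$ so small that $|((1+b_\gamma)a_\gamma)'|\le1/2$ for all admissible widths.

For $t\in(0,1)$, consider the ellipse with perimeter one and axis ratio $t$. Let $\alpha(\cdot,t):[0,1]\to\mathbb R^2$ be its arclength parametrization, chosen smoothly in $t$, with $\alpha(0,t)=\alpha(1,t)=0$ at an end of the major axis. Write $e(y)=(\cos2\pi y,\sin2\pi y)$.

For $\gamma=(k,i)$, let $t_\gamma=u_k$ if $k\to i$ is an edge of $G$ and $k\notin\{c,d\}$. Otherwise let $t_\gamma=1/4$. Define

$$h_\gamma(u)=\begin{cases}\langle e(y),\partial_1\alpha(u_i,t_\gamma)\rangle,&i\ne d,\\ \langle e(y),e(t_\gamma)\rangle,&i=d.\end{cases}\tag{2}$$

Its primitive in $u_i$ is

$$H_\gamma(u)=\begin{cases}\langle e(y),\alpha(u_i,t_\gamma)\rangle,&i\ne d,\\ \big(\sin2\pi(y-t_\gamma)+\sin2\pi t_\gamma\big)/2\pi,&i=d.\end{cases}\tag{3}$$

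Two properties matter. First, $H_\gamma$ vanishes at $u_i=0$ and $u_i=1$. Second, $h_\gamma$ is the inner product of $e(y)$ with a unit vector that depends on neither $x$ nor $y$.

### 4.2 The causal model

Define the mechanisms by

$$f_i(z_{\mathrm{pa}(i)},u_i)=u_i+\sum_{\gamma=(k,i)\in\Gamma}a_\gamma(z_c)\,H_\gamma(z_{-i},u_i),\tag{4}$$

where $H_\gamma$ is evaluated with $z_j$ in place of $u_j$ for $j\ne i$. By Definition 4.1, only parents of $i$ occur. At most one summand is nonzero, so the derivative in $u_i$ is at least $1/2$. The endpoints $0$ and $1$ are fixed. Thus the mechanisms are regular, with $\mathcal Z_i=(0,1)$.

If $x\in J_\gamma$ with $\gamma=(k,i)$, then $s_j(u)=u_j$ for $j\ne i$, and $s_i(u)=u_i+a_\gamma(x)H_\gamma(u)$. Outside the strips, $s$ is the identity. Therefore

$$\partial_i s_i(u)=\prod_{\gamma=(k,i)\in\Gamma}\big(1+a_\gamma(x)h_\gamma(u)\big).\tag{5}$$

For a target $S$, let $\Gamma_S=\{(k,i)\in\Gamma:i\in S\}$. Reset the variables of $S$ independently. Each is uniform, except that $Z_c$, if targeted, has density

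$$r_S=\prod_{\gamma\in\Gamma_S}(1+b_\gamma)=1+\sum_{\gamma\in\Gamma_S}b_\gamma.\tag{6}$$

This is a positive probability density because each $b_\gamma$ integrates to zero.

### 4.3 The edgeless coordinates

Put

$$\xi(u)=x+\sum_{\gamma\in\Gamma}(1+b_\gamma(x))\,a_\gamma(x)\,h_\gamma(u).\tag{7}$$

Our choice of $\varepsilon$ gives $\partial_x\xi\ge1/2$. Also $\xi=x$ outside the interiors of the $J'_\gamma$. So $x\mapsto\xi$ is a diffeomorphism of $(0,1)$ preserving each $J'_\gamma$. It follows that

$$1+b_\gamma(\xi)=(1+b_\gamma(x))\big(1+a_\gamma(x)h_\gamma(u)\big)\qquad(\gamma\in\Gamma).\tag{8}$$

Indeed, for $x\in J'_\gamma$ we have $b_\gamma(\xi)-b_\gamma(x)=\xi-x$, and (8) follows from (7). For $x\notin J'_\gamma$ we have $a_\gamma(x)=0$, and either $\xi=x$ or both points lie in another strip, where $b_\gamma=0$.

Fix the coordinates $v=u_{V\setminus\{c,d\}}$ and let $(x,y)$ be uniform. For every unit vector $\omega$, the variable $\langle e(y),\omega\rangle$ has the law of $\cos2\pi y$. Given $x$, at most one term of (7) is nonzero. Hence **the distribution function $F$ of $\xi$ does not depend on $v$**. For the same reason it depends on $G$ only through $N$.

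Let $p_v(\xi,y)=1/\partial_x\xi$ be the joint density of $(\xi,y)$. It is positive and smooth in $(\xi,y,v)$, and it extends smoothly and periodically to all real $y$. We have $F'(\xi)=\int_0^1p_v(\xi,y)\,dy$. Define $w=\varphi(u)$ by the conditional-quantile transformation [9]:

$$w_c=F(\xi),\qquad w_d=\frac1{F'(\xi)}\int_0^y p_v(\xi,y')\,dy',\qquad w_j=u_j\quad(j\ne c,d).\tag{9}$$

For fixed $v$, the maps $(x,y)\mapsto(\xi,y)$ and $(\xi,y)\mapsto(w_c,w_d)$ are diffeomorphisms of the open square. Their Jacobians are $1/p_v$ and $p_v$. Thus $\varphi$ is a smooth diffeomorphism of $Q$ that preserves area on each such square. Its components $\varphi_c,\varphi_d$ involve only coordinates in ${\downarrow}c$.

### 4.4 Equality of the observed pairs

*Proof of Proposition 4.2.* Let $W=\varphi(U)$ and $\widetilde W=\varphi(\widetilde U)$. Then $W$ is uniform on $Q$.

Suppose first that $c\notin S$. Then $S$ misses ${\downarrow}c$, so its members are isolated vertices that do not enter $\varphi_c$ or $\varphi_d$. Hence $\widetilde W_{S^c}=W_{S^c}$, and $\widetilde W_S$ is a fresh uniform vector.

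Suppose next that $c\in S$. Then $d\in S$ too, so $\widetilde W_{S^c}=W_{S^c}$ by (9). Equations (1), (5), (6), and (8) give

$$\kappa_S(u)=\prod_{\gamma\in\Gamma_S}(1+b_\gamma(x))\big(1+a_\gamma(x)h_\gamma(u)\big)=r_S(\xi(u)).$$

For fixed $u_{S^c}$, the map $u_S\mapsto w_S$ has Jacobian one. Given $U$, the density of $\widetilde W_S$ is therefore

$$\rho_S(w_S)=r_S(F^{-1}(w_c)).\tag{10}$$

This is a positive smooth product density, and it does not depend on $U$.

So $(W,\widetilde W)$ is the latent pair of an edgeless model with product resets. With mixing map $g\circ s\circ\varphi^{-1}$, it reproduces $(X,\widetilde X)$ pathwise. For fixed widths, its reset laws depend on $G$ only through $N$.

Lemma A.1 shows that almost every choice of widths makes adjacent variables dependent given every set. There are finitely many graphs, so one choice works for all graphs with non-root set $N$. □

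**Corollary 4.3 (Faithful cases).** *The model in Proposition 4.2 is faithful if, apart from isolated vertices, $G$ is a complete DAG or a collider $c\to d\leftarrow k$.*

The proof is in Appendix A.

## 5 Why no other edge can be hidden

Throughout this section, a regular model and an edgeless regular model have the same observed law. Let $\varphi:Q\to Q$ be the diffeomorphism taking the noise coordinates $u$ of an observation to its edgeless coordinates $w$. Put $\psi=\varphi^{-1}$. Both maps preserve the uniform law.

### 5.1 The hidden targets can be aligned

**Lemma 5.1 (Alignment).** *After relabelling the edgeless model, the following hold.*

1. *The target families agree, and $\varphi\times\varphi$ matches the pair laws conditional on each target.*
2. *The functions $\varphi_i$ and $\psi_i$ depend only on coordinates in ${\downarrow}i$.*
3. *If $i$ is not a twin, then $w_i=u_i$ or $w_i=1-u_i$.*

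*Proof.* By (1), the law of $(U,\widetilde U)$ under $S$ is equivalent to surface measure on

$$\Delta_S=\{(u,\tilde u)\in Q^2:u_{S^c}=\tilde u_{S^c}\}.$$

Its image is equivalent to surface measure on $M_S=(\varphi\times\varphi)(\Delta_S)$. This is a connected, relatively closed $C^1$ submanifold of dimension $n+|S|$. The components of the edgeless model live on sets $\Delta_T$.

Every component gives zero mass to submanifolds of smaller dimension. The two equal mixtures therefore agree dimension by dimension. Taking supports gives, for each $r$,

$$\bigcup_{|S|=r}M_S=\bigcup_{|T|=r}\Delta_T,$$

where $S$ and $T$ range over the respective target families.

The finitely many closed sets $M_S\cap\Delta_T$ cover $M_S$, so their relative interiors have dense union. On such an interior, the tangent space of $M_S$ is the linear span of $\Delta_T$. By continuity and connectedness, the tangent space is constant. Thus $M_S\subseteq\Delta_T$ for a single $T$.

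The symmetric argument gives $\Delta_T\subseteq M_{S'}$ with $|S'|=r$. This forces $S'=S$ and $M_S=\Delta_T$. We obtain a bijection $S\mapsto T$ between the target families. Distinct components of equal dimension meet in null sets, so the conditional laws match.

At every point, $D\varphi$ maps $\mathbb R^S$ onto $\mathbb R^T$. Corresponding intersections of targets therefore have equal sizes. By inclusion–exclusion, each signature occurs equally often in the two models, and we may relabel so that $T=S$ throughout. This proves part 1.

If $j\not\preceq i$, some target contains $j$ and omits $i$. Hence $\partial_j\varphi_i=\partial_j\psi_i=0$, which proves part 2.

If $i$ is not a twin, then $L={\downarrow}i\setminus\{i\}$ is a down-set, so $u_L$ and $w_L$ determine each other. Differentiating $\psi_i\circ\varphi=u_i$ gives $\partial_i\psi_i\cdot\partial_i\varphi_i=1$. Thus $\partial_i\varphi_i$ has constant sign. The variable $\varphi_i(U_i,U_L)$ is uniform and independent of $W_L$, hence of $U_L$. So for almost every $u_L$, the monotone map $\varphi_i(\cdot,u_L)$ preserves the uniform law. It is the identity or the reflection, and continuity gives part 3. □

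### 5.2 Which noises can reach a targeted variable

We use two elementary facts. The first is the familiar uniqueness of increasing triangular transport; see [1].

**Lemma 5.2.** *Let $T$ be a diffeomorphism of a product of open intervals. Suppose that $T_r$ depends only on $z_1,\dots,z_r$ and increases in $z_r$. If $T$ preserves a probability measure equivalent to Lebesgue measure, then $T$ is the identity.*

*Proof.* Suppose $T$ fixes the first $r-1$ coordinates. For almost every $z_{<r}$, the increasing map $T_r(z_{<r},\cdot)$ preserves the conditional law of the $r$th coordinate. That law has a strictly increasing distribution function, so the map is the identity. Continuity and induction finish the proof. □

**Lemma 5.3.** *In a faithful regular model, $s_i$ depends on $u_k$ for every $k\in\mathrm{an}(i)$.*

*Proof.* Suppose not, and put $P=\mathrm{an}(k)$. Conditioning on $Z_P$ is the same as conditioning on $U_P$. Given $U_P$, the variable $Z_k$ is a function of $U_k$, and $Z_i$ is a function of the other noises. They are therefore conditionally independent. But a directed path from $k$ to $i$ avoids $P$, which contradicts faithfulness. □

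**Lemma 5.4 (Influence requires a twin).** *Let $i\in S\in\mathcal I$, and put*

$$A=\mathrm{An}(i)\cap S,\qquad L=\bigcup_{c\in A,\ c\text{ a twin}}{\downarrow}c.$$

*Then $s_i$ depends only on $u_{A\cup L}$. If both models have product resets, it depends only on $u_{\{i\}\cup L}$.*

*Proof.* Let $m_u$ be the law of $\widetilde U_A$ given $U=u$ and target $S$. By Lemma 5.1(1),

$$m_u=\text{the law of }\psi_A\big(Y,\varphi_{S^c}(u)\big),\qquad Y\sim\rho_S.\tag{11}$$

This holds for almost every $u$, and then for every $u$ because both sides are weakly continuous.

By Lemma 5.1(2–3), $\psi_A$ depends only on $w_{A\cup L}$. So (11) involves $u$ only through $\varphi_{L\setminus S}(u)$. The set $L\setminus S$ is an intersection of two down-sets. Hence $m_u$ depends only on $u_{L\setminus S}$.

No vertex of $S\setminus A$ is an ancestor of a vertex of $A$. Thus

$$\sigma_u(v_A)=s_A(v_A,u_{S^c})$$

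is a well-defined increasing triangular diffeomorphism from $(0,1)^A$ onto $\mathcal Z_A$. It sends $m_u$ to the $A$-marginal of $\nu_S$. If $u$ and $u'$ agree on $L\setminus S$, then $\sigma_{u'}\circ\sigma_u^{-1}$ preserves this marginal. Lemma 5.2 gives $\sigma_{u'}=\sigma_u$, which is the first assertion.

Now assume product resets, and let $k\in A\setminus L$ with $k\ne i$. Then $k$ is not a twin. In (11), coordinate $k$ is a function of $Y_k$ alone, and no other coordinate in $A$ involves $Y_k$. So $\widetilde U_k$ is independent of $\widetilde U_{A\setminus\{k\}}$ under $m_u$.

On the causal side, $\widetilde Z_i$ is independent of $\widetilde Z_{A\setminus\{i\}}$. For fixed $u$, the latter vector is a bijective function of $\widetilde U_{A\setminus\{i\}}$. Writing $F_i$ for the distribution function of the reset of $Z_i$, we obtain

$$m_u\big(\widetilde U_i\le v_i\mid\widetilde U_{A\setminus\{i\}}=v_{A\setminus\{i\}}\big)=F_i\big(s_i(v_A,u_{S^c})\big)$$

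almost everywhere. The left side has a version that does not involve $v_k$. Since $m_u$ is equivalent to Lebesgue measure, $F_i$ is strictly increasing, and $s_i$ is continuous, $s_i$ does not depend on coordinate $k$. □

## 6 The exact flattening theorem

**Theorem 6.1 (Hideable edges).** *Let $\mathcal I\subseteq2^V$ be any nonempty target family, and let $k\ne i$.*

*(a) Some faithful flattenable regular model with target family $\mathcal I$ has the edge $k\to i$ if and only if*

$$k\text{ dominates }i,\quad\text{or}\quad\text{some twin dominates both }k\text{ and }i.\tag{12}$$

*(b) Some faithful product-flattenable regular model with target family $\mathcal I$ has the edge $k\to i$ if and only if*

$$i\text{ is never targeted},\quad\text{or}\quad\text{some twin dominates both }k\text{ and }i.\tag{13}$$

*Both statements remain true with "the edge $k\to i$" replaced by "a directed path from $k$ to $i$".*

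*Proof.* It suffices to prove necessity for paths and sufficiency for edges.

*Necessity.* Let $k\in\mathrm{an}(i)$ in a faithful flattenable model. Let $\mathcal T$ be the set of twins in $\mathrm{An}(i)$ that dominate $k$.

Suppose $\mathcal T$ is nonempty, and choose $c\in\mathcal T$ with maximal signature. We claim that $c$ dominates $i$. Otherwise some target $S$ contains $i$ and omits $c$. Then $c\in\mathrm{an}(i)$, so $s_i$ depends on $u_c$ by Lemma 5.3. By Lemma 5.4, $c$ is dominated by a twin $c'\in\mathrm{An}(i)\cap S$. This $c'$ belongs to $\mathcal T$. Its signature is strictly larger than that of $c$, since it contains $S$. This contradicts maximality, so $c$ dominates both $k$ and $i$.

Suppose $\mathcal T$ is empty. Then for every target $S\ni i$, the set $L$ of Lemma 5.4 omits $k$. Since $s_i$ depends on $u_k$, that lemma forces $k\in S$. Thus $k$ dominates $i$. With product resets, the lemma rules out any target containing $i$.

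*Sufficiency.* If $k$ dominates $i$, take a faithful linear-Gaussian model whose only edge is $k\to i$, with independent Gaussian resets. All targets are ancestral. If $i$ is never targeted, all targets consist of roots. Proposition 3.1 covers both cases.

Now suppose that a twin dominates $k$ and $i$, and let $C$ be the set of vertices sharing its signature. Choose distinct $c,d\in C$ and a graph as follows, leaving all other vertices isolated.

| Case | Constraint on $c,d$ | Graph |
|---|---|---|
| $k,i\in C$ | $c=k,\ d=i$ | $c\to d$ |
| $k\notin C,\ i\in C$ | $d=i$ | $c\to d\leftarrow k$ |
| $k\in C,\ i\notin C$ | $c=k$ | complete, in the order $c,d,i$ |
| $k,i\notin C$ | none | complete, in the order $c,d,k,i$ |

Each graph is anchored at $(c,d)$ and contains $k\to i$. Proposition 4.2 and Corollary 4.3 give a faithful product-flattenable model on it. □

Theorem 6.1 describes when flattening is possible. The next theorem describes when it is unavoidable.

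**Theorem 6.2 (Ancestral flattening is sharp).** *For a DAG $G$ and a target family $\mathcal I$, the following are equivalent.*

1. *Every target is ancestral.*
2. *Every regular model on $(G,\mathcal I)$ is flattenable.*
3. *Some faithful linear-Gaussian model on $(G,\mathcal I)$ is flattenable, possibly by a nonlinear change of coordinates.*

*Proof.* Proposition 3.1 gives $1\Rightarrow2$. The existence of faithful linear-Gaussian models gives $2\Rightarrow3$.

Assume 3 and fix a target $S$. By Lemma 5.1, $\varphi_{S^c}$ is a diffeomorphism in the variables $u_{S^c}$ alone. Both $\varphi$ and $\varphi_{S^c}$ preserve uniform laws, so their Jacobians have modulus one. By block triangularity, so does the Jacobian of $u_S\mapsto\varphi_S(u)$. This last map sends $\kappa_S(\cdot,u_{S^c})$ to $\rho_S$. Hence the total variation distance between $\kappa_S(\cdot,u_{S^c})$ and the uniform law does not depend on $u_{S^c}$.

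Pass to standard Gaussian noise coordinates $E$, so that $Z=ME$. Then

$$\widetilde E_S=M_{SS}^{-1}\widetilde Z_S-M_{SS}^{-1}M_{SS^c}E_{S^c}.$$

If $S$ is not ancestral, Lemma 5.3 gives $M_{SS^c}\ne0$. As $E_{S^c}$ varies, the conditional laws of $\widetilde E_S$ then include arbitrarily distant translates of one law. Their distances from $\mathcal N(0,I)$ have supremum one. Each distance is less than one because the densities are positive. This contradicts constancy. □

**Corollary 6.3 (When the graph decides).** *If no twin has a signature strictly containing that of another vertex, then a faithful regular model is flattenable if and only if all targets are ancestral. For every other target family, some DAG carries both flattenable and non-flattenable faithful models.*

*Proof.* In the first case, (12) reduces to $i\preceq k$, so Theorem 6.1 and Proposition 3.1 apply. Otherwise take twins $c,d$ and a vertex $k$ with $\mathrm{sig}(k)\subsetneq\mathrm{sig}(d)$. The collider $c\to d\leftarrow k$ carries a faithful flattenable model by Corollary 4.3. Some target is not ancestral in it, so Theorem 6.2 supplies a faithful non-flattenable model. □

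## 7 Edge-maximal families

One pair of twins is enough to erase all graphical information about the remaining variables.

**Theorem 7.1 (One law, every causal order).** *Suppose that two distinct vertices $c,d$ belong to every nonempty target. There is an edgeless $C^\infty$ regular model with product resets such that the following holds. For each ordering $v_1,\dots,v_{n-2}$ of the other vertices, its target-conditional paired laws are also generated by a faithful $C^\infty$ regular model with product resets on the complete DAG ordered $c,d,v_1,\dots,v_{n-2}$.*

*Proof.* The vertices $c,d$ are twins and dominate every vertex. Each of these complete DAGs is therefore anchored, with $N=V\setminus\{c\}$. Proposition 4.2 gives a common latent edgeless model, and Corollary 4.3 gives faithfulness. Give the edgeless model the identity mixing map, and give each causal model its own map $\varphi\circ s^{-1}$. □

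The theorem applies to the family of all $2^{n-2}$ supersets of $\{c,d\}$, in which every subset of the other variables is intervened upon.

It also applies to families of at most $m=\lceil\log_2n\rceil$ targets. Give $c$ and $d$ the all-ones code in $\{0,1\}^m$, and give the other vertices distinct nonconstant codes. Let the $t$th target consist of the vertices whose $t$th bit is one.

In both families every vertex is targeted, and $c,d$ are the only twins. The quotient prescribed in [7] is edgeless on $n-1$ blocks, while each rival joins every two blocks. The smallest example with an edge between non-twins has targets $\{c,d,1\}$ and $\{c,d,2\}$. One paired law is then compatible with $1\to2$, with $2\to1$, and with no edge at all.

**Corollary 7.2 (Designs that can hide a complete graph).** *Some faithful model on a complete DAG is product-flattenable if and only if at most one vertex is ever targeted, or two vertices belong to every nonempty target.*

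*Proof.* In the first case, place the targeted vertex first, if there is one, and apply Proposition 3.1. The second case is Theorem 7.1.

Conversely, suppose at least two vertices are targeted, and let $j$ have maximal signature. Every other targeted vertex $i$ is joined to $j$ by an edge whose head is targeted. By (13), some twin dominates both, and by maximality it has the signature of $j$. So $j$ is a twin and dominates every targeted vertex. Hence $j$ and its twin belong to every nonempty target. □

Without twins, which is the setting of [6, Theorem 7.2], the extremal number of edges is different.

**Theorem 7.3 (Sharp counts without twins).** *Suppose all signatures are distinct.*

1. *The maximum number of edges in a faithful flattenable regular model is the number of ordered pairs $(i,k)$ with $\mathrm{sig}(i)\subsetneq\mathrm{sig}(k)$. A linear-Gaussian model attains it.*
2. *Let $M(n)$ be the largest such number over twin-free families of $m=\lceil\log_2n\rceil$ targets, and put $r=\lfloor\log_2n\rfloor$. Then*
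$$3^r-2^r\le M(n)\le3^m-2^m.$$
*Thus $M(n)=\Theta(n^{\log_23})$, and $M(2^m)=3^m-2^m$.*
3. *A faithful product-flattenable regular model has only roots as targeted vertices, and has at most $n-1$ edges.*

*Proof.* By (12), every edge $k\to i$ satisfies $\mathrm{sig}(i)\subsetneq\mathrm{sig}(k)$. The graph of all such edges is acyclic, and every target is ancestral in it. Proposition 3.1 gives part 1.

An $m$-element set has $3^m-2^m$ strictly nested pairs of subsets, which is the upper bound in part 2. For the lower bound, choose $n$ distinct codes in $\{0,1\}^m$ that include an $r$-dimensional subcube. The resulting $m$ targets are distinct, because fewer than $m$ sets cannot give $n$ distinct signatures.

By (13), every edge in part 3 enters an untargeted vertex. There is at most one such vertex. □

So the star construction of [6] is optimal when signatures are distinct and resets are independent. Dropping either restriction increases the order of growth.

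## 8 Boundaries and repair options

### 8.1 Choose a design that hides no edge

Let $n\ge2$. By Theorem 6.1, a target family prevents every faithful model with an edge from being flattened exactly when no vertex dominates another. With product resets, the exact condition is that the signatures be distinct and nonempty, which agrees with the design condition of [4].

The criterion also protects individual relations. With product resets, a relation from $k$ to $i$ cannot be flattened away exactly when $i$ is targeted and no twin dominates both. Targeting $k$ and $i$ separately is not enough, because variables that accompany both interventions can conceal the relation.

### 8.2 Full support is needed for the converse

Let $Z_i=U_i+\varepsilon U_k\chi(4U_i-1)$ for small $\varepsilon>0$, and let $Z_j=U_j$ for $j\ne i$. This model is faithful to the single edge $k\to i$, since $\mathbb E[Z_i\mid Z_k]$ is nonconstant.

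Suppose every reset of $Z_i$ takes values in $(1/2,1)$. Then $\widetilde U_S=\widetilde Z_S$ for every target $S$, and $W=U$ flattens the model under any target family. Hence (12) and (13) are not necessary under absolute continuity alone. A similar use of restricted intervention supports appears in [3].

### 8.3 What remains open

When a twin strictly dominates another vertex, we know which edges can be hidden but not, in general, which sets of edges can be hidden together. The models of Section 4 are specially constructed, and the reset law of $c$ varies with the regime, as [4, 6, 7] allow. We make no claim that they are typical. Our converse does not cover vector-valued variables or noninvertible mechanisms.

## 9 Relation to prior work

The starting point is Kishan [6], who introduced root-intervention flattening and the coded star examples. Proposition 3.1 is a direct extension of that argument, and Section 7 uses the same binary coding of targets. The twin mechanism and the converse theorems have no counterpart there.

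The closest positive result is due to Cao et al. [4]. They identify the full model from labelled pairs under product resets, distinct nonempty signatures, and a response-faithfulness condition. They also show that zero or repeated signatures permit collisions of observed laws. Formula (1) for product resets, and the labelled twin-free case of Lemma 5.1, correspond to their Equation (8) and Theorem 4.1. Our results cover all target families and dependent resets, and they locate the edges that can be lost. Theorem 7.1 shows that their identification theorem has no version that recovers the graph among the non-twins: a single repeated signature can destroy all of it.

Matching mixture components by their supports goes back to Brehmer et al. [2]. They also show that a circle-valued or multidimensional variable can conceal its own incoming edge through a parent-dependent automorphism. Measure-preserving maps of two coordinates are a standard source of non-identifiability in nonlinear ICA and its causal extensions [5, 12]. Section 4 builds on this two-dimensional freedom. Its new feature is that the freedom in two coordinates hides arbitrarily many edges between other scalar variables, under faithfulness and product resets. The polynomial argument in Appendix A follows the pattern of [8, 11].

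## 10 Conclusion

Two mechanisms account for every edge that flattening can hide in a faithful regular model. The first absorbs edges whose tail is targeted whenever their head is, and it describes exactly when flattening is unavoidable. The second absorbs edges whose endpoints are dominated by a pair of twins, and it can make a complete graph indistinguishable from an edgeless one. An identifiability theorem for grouped paired interventions must therefore account for the variables targeted alongside an edge, as well as for its endpoints.

## A Faithfulness of the twin construction

**Lemma A.1.** *For almost every $\lambda\in(\ell/2,\ell)^\Gamma$, the model (4) has the following property. For every edge $k\to i$ and every $K\subseteq V\setminus\{k,i\}$, the variables $Z_k$ and $Z_i$ are dependent given $Z_K$.*

*Proof.* There are finitely many choices, so fix the edge $\gamma=(k,i)$ and the set $K$.

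*Step 1: a single strip.* Consider the model in which all $a_{\gamma'}$ with $\gamma'\ne\gamma$ are replaced by zero. Then $Z_j=U_j$ for $j\ne i$, and $Z_i=U_i+a_\gamma(U_c)H_\gamma(U)$. We first show that $Z_k$ and $Z_i$ are marginally dependent.

If $i=d$, then (3) gives

$$\mathbb E[Z_d\mid x,t_\gamma]=\tfrac12+\frac{a_\gamma(x)\sin2\pi t_\gamma}{2\pi}.$$

For $k=c$ we have $t_\gamma=1/4$, and this is nonconstant in $x$. For $k\ne c$ we have $t_\gamma=u_k$, and the average over $x$ is nonconstant in $u_k$.

If $i\ne d$ and $k=d$, then

$$\mathbb E[Z_i\mid y]=\tfrac12+\mathbb E[a_\gamma(U_c)]\,\Big\langle e(y),\int_0^1\alpha(u,\tfrac14)\,du\Big\rangle.$$

The integral is the centre of the ellipse, which is nonzero. So the expression is nonconstant in $y$.

If $i\ne d$ and $k\ne d$, averaging over $y$ and $u_i$ gives

$$\mathbb E[Z_i^2\mid x,t_\gamma]=\tfrac13+\tfrac12a_\gamma(x)^2\mu(t_\gamma),\qquad \mu(t)=\int_0^1|\alpha(u,t)|^2du>0.$$

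For $k=c$ this is nonconstant in $x$. Otherwise $t_\gamma=u_k$, and it suffices that $\mu$ be nonconstant. As $t\to1$ the ellipse becomes a circle of radius $1/(2\pi)$, so $\mu(t)\to1/(2\pi^2)$. As $t\to0$ it becomes a doubly traversed segment, so

$$\mu(t)\to\int_0^1\min(u,1-u)^2\,du=\tfrac1{12}.$$

The two limits differ.

In this model $Z_k$ is independent of $Z_K$. Conditional independence of $Z_k$ and $Z_i$ given $Z_K$ would therefore imply their marginal independence. Hence they are dependent given $Z_K$.

*Step 2: all strips.* For $\gamma'\in\Gamma$, let $p^{\gamma'}$ be the density of $Z$ in the corresponding single-strip model. It is continuous and lies between $2/3$ and $2$. It depends on $z_c$ and on the widths only through $a_{\gamma'}(z_c)$, and it equals one where that function vanishes. The density in the full model is

$$p=1+\sum_{\gamma'\in\Gamma}(p^{\gamma'}-1).$$

Put $B=K\cup\{k,i\}$. The marginal density $p_B$ is continuous and positive. Conditional independence is thus equivalent to the identical vanishing of

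$$\delta=p_B(z_k,z_i,z_K)\,p_B(z'_k,z'_i,z_K)-p_B(z_k,z'_i,z_K)\,p_B(z'_k,z_i,z_K).\tag{14}$$

By Step 1, for each admissible $\lambda_\gamma$ there are arguments at which (14) is nonzero when computed from $p^\gamma$.

If $c\in B$, any $c$-argument outside $J_\gamma$ can be replaced by an endpoint of $J_\gamma$ without changing $p^\gamma_B$. On $\{z_c\in J_\gamma\}$ we have $p_B=p^\gamma_B$. So $\delta\not\equiv0$ for every admissible $\lambda$.

If $c\notin B$, substitute $z_c=x_{\gamma'}+\lambda_{\gamma'}\tau$ when integrating each summand. This gives

$$p_B=1+\sum_{\gamma'\in\Gamma}\lambda_{\gamma'}q_{\gamma'},$$

with functions $q_{\gamma'}$ that do not depend on $\lambda$. Fix one admissible width $\lambda^0_\gamma$ and the arguments that Step 1 supplies for it. Then $\delta$ is a polynomial in $\lambda\in\mathbb R^\Gamma$. It is nonzero at the point with $\lambda_\gamma=\lambda_\gamma^0$ and all other coordinates zero. It is therefore nonzero almost everywhere. □

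*Proof of Corollary 4.3.* Conditional independence of two sets implies conditional independence of each pair drawn from them. So it suffices to check d-connected pairs. In a complete DAG with isolated vertices added, every d-connected pair is adjacent, and Lemma A.1 applies.

For the collider, it remains to check $c$ and $k$ given a set containing $d$. The isolated variables are independent of $(Z_c,Z_k,Z_d)$ and may be dropped. The density $p(z_c,z_k,z_d)$ equals one when $z_c$ lies outside all strips. Suppose $Z_c$ and $Z_k$ were independent given $Z_d$. Applying (14) to this pair, with $z'_c$ outside all strips, gives

$$p(z_c,z_k,z_d)=p(z_c,z'_k,z_d).$$

Then $Z_k$ would be independent of $Z_d$, contrary to Lemma A.1. □
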